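# Limits of Frobenius-Norm Generalization Bounds for Recurrent Neural Networks in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Rincon, Gu and Christofides bounded the generalization error of recurrent neural networks (RNNs) for model predictive control in terms of a constant $M$ formed from the Frobenius norms of the weights. In this work, we ask how large $M$ must be for an RNN of any width that predicts a smooth $n$-state process accurately. Let the prediction cover $N$ sampling periods of $T$ network steps each. Suppose that the activations are 1-Lipschitz, the data density is bounded below, and the sampled linearization is controllable in $\nu<N$ periods, and put $L=(N-\nu)T$. We prove that a small root-mean-square error $\varepsilon$ requires $M\ge c\min_{1\le r\le n}r^{L/2}(\varepsilon_0/\varepsilon)^{n/r-1}$. For a recall problem, a ReLU network matches the underlying inequality up to an additive constant in the exponent of $1/\varepsilon$ with a triangle-wave output activation, and up to a further factor of two with a linear output. A small uniform error requires $M\ge c\,n^{L/2}$, and the base $\sqrt n$ is optimal. In contrast, for a ReLU network with linear output that tracks a moving process over one period, the least $M$ has order exactly $T$. These results give sample sizes below which no generalization bound that is uniform over a Frobenius-norm class containing an accurate ReLU model can be informative.

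**Keywords:** generalization error; recurrent neural networks; lower bounds; model predictive control; mutual information

## 1. Introduction

Recurrent neural networks serve as prediction models in Lyapunov-based model predictive control (MPC), whose stability analysis requires a small modeling error [1,2]. To estimate this error from $m$ training sequences, Wu et al. [1] adapted the peeling method of [3] to RNNs with recurrent, input and output matrices $U$, $W$ and $V$. For inputs of norm at most $B_X$, they bounded the Rademacher complexity of each output at step $t$ by

$$\frac{M\,(\sqrt{2\log(2)\,t}+1)\,B_X}{\sqrt m},\qquad M=\|V\|_F\|W\|_F\sum_{j=0}^{t-1}\|U\|_F^{\,j},\tag{1}$$

with each norm replaced by its bound over the hypothesis class. Their network predicts one sampling period with its input held constant, and they note that the argument extends to varying inputs. Such an extension is attractive because, as their simulations show, chaining short predictions accumulates error along the MPC horizon.

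Related work has concentrated on the complexity of a class with given norm bounds. For example, the depth factor of [3] was reduced in [4], operator-norm constraints were added in [5], and bounds for RNNs were obtained in [6,7]. However, the factor $M/\sqrt m$ in Equation (1) cannot be removed (Proposition 1). The room for improvement therefore depends on a different question: how small can $M$ be if the class is to contain an accurate model of the process?

The closest earlier results concern feedforward networks. In [8], Jacot bounded the weight norms from below by the singular values of the network Jacobian, which settles the leading cost of representing a linear map exactly. He also used a traveling-salesman argument to bound the cost of fitting multidimensional data by a function that factors through a line. The tendency of deep networks of small norm to have nearly rank-one layers appears in [3,9]. For recurrent models, the lower bounds in [10–12] concern metric entropy and the decay of memory. To our knowledge, these results do not determine the norms needed for a prescribed mean-square error, which is the error controlled in [1]. The difficulty is that a network can be accurate in mean square while its Jacobian has rank at most one, because several states can be stored in the digits of one neuron.

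We address this difficulty by tracking the information that the hidden state carries at a given noise level. The main tool is the entropic Kneser–Poulsen theorem of Aishwarya and Li [13]. The resulting inequality is in the spirit of the singular-value estimates of Douady and Oesterlé [14] and of data-rate theorems in control [15]. It holds for nonlinear networks at finite resolution and loses no constant per time step, which is what makes sharp exponents possible.

Specifically, Section 2 introduces the systems and networks. In Section 3, we prove the information inequality, deduce the main lower bound on $M$ (Theorem 2), and construct networks that nearly attain it. In Section 4, we treat sampled-data processes. We show that $M$ has order $T$ for one period, whereas beyond the first $\nu$ periods it must grow exponentially with the horizon or, for mean-square accuracy, with the horizon or the state dimension. Section 5 applies the results to the reactor of [1].

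## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values. Logarithms are natural, and $\log_+z=\log\max\{z,1\}$. The ReLU is $\sigma(z)=\max\{z,0\}$, the triangle wave is $\mathrm{tri}(z)=\mathrm{dist}(z,2\mathbf Z)$, and $\mathbf 1$ is the all-ones vector. Differential entropy and mutual information are denoted by $H$ and $I$, and their elementary properties [16] are used freely. The letter $Z$ denotes a standard Gaussian vector independent of all other variables.

### 2.2. Class of Systems

We consider processes

$$\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\mathbf R^n,\quad u\in\mathbf R^k,\tag{2}$$

with $f,g$ smooth and $f(0)=0$. The initial state $x_0$ lies in $\Omega$, and the input lies in $\mathcal U$. Each of these sets is the closure of a bounded open neighborhood of the origin. The input equals $u_j$ on $[j\Delta,(j+1)\Delta)$ for $j=0,\dots,N-1$. An experiment is thus specified by

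$$\zeta=(x_0,u_0,\dots,u_{N-1})\in\mathcal Z:=\Omega\times\mathcal U^N.$$

We assume that its trajectory $x(\cdot\,;\zeta)$ exists on $[0,N\Delta]$.

### 2.3. Recurrent Neural Network Model

As in [1], the network is

$$\mathbf h_t=\sigma_h(U\mathbf h_{t-1}+W\mathbf x_t),\qquad \mathbf y_t=\sigma_y(V\mathbf h_t)\in\mathbf R^n,\qquad \mathbf h_0=0.\tag{3}$$

Its width is arbitrary. We call it *standard* if $\sigma_h$ is the ReLU and $\sigma_y$ is the identity. The constant $M$ of a network is computed from its own weights by Equation (1), at its final step.

When the network models Equation (2), each period is divided into $T$ steps of length $h_c=\Delta/T$, and

$$\mathbf x_t=(x_0,u_j,1)\quad\text{for } jT<t\le(j+1)T.\tag{4}$$

The last coordinate supplies the biases, and $B_X$ denotes a bound on $|\mathbf x_t|$. The network has *mean-square accuracy* $\varepsilon$ at step $t$ if $\mathbb E|\mathbf y_t-x(th_c;\zeta)|^2\le n\varepsilon^2$. It has *uniform accuracy* $\varepsilon$ at step $t$ if $|\mathbf y_t-x(th_c;\zeta)|\le\varepsilon$ for all $\zeta\in\mathcal Z$.

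**Assumption 1.** *The activations $\sigma_h$ and $\sigma_y$ act element-wise and are 1-Lipschitz, and $\sigma_h(0)=0$.*

**Assumption 2.** *The experiment $\zeta$ is drawn from a density on $\mathcal Z$ that is bounded below by some $p_0>0$.*

**Assumption 3.** *Let $A=\frac{\partial f}{\partial x}(0)$, $A_d=e^{A\Delta}$ and $B_d=\int_0^\Delta e^{As}ds\,g(0)$. For some $1\le\nu<N$, the matrix $[B_d,A_dB_d,\dots,A_d^{\nu-1}B_d]$ has rank $n$.*

**Remark 1.** Assumption 1 is in force throughout, and Assumption 2 is in force in Sections 4 and 5. Assumption 3 is invoked explicitly where it is needed. Assumption 1 covers the positively homogeneous activations of [1] as well as tanh. Networks without biases are a special case of Equation (4), so the lower bounds on $M$ apply to them too.

## 3. Lower Bounds on the RNN Weight Norms

This section concerns the network alone. We bound the information that survives $L$ recurrent steps and compare it with the information needed to reproduce an $n$-dimensional target.

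### 3.1. Preliminaries

**Definition 1.** *For a bounded random vector $X$, let $J(X)=I(X;X+Z)=H(X+Z)-H(Z)$.*

Thus $J(X/\eta)$ is the information about $X$ that is visible through noise of level $\eta$.

**Lemma 1** (Theorem 1.7 in [13]). *If $\phi:\mathbf R^d\to\mathbf R^{d'}$ is 1-Lipschitz, then $J(\phi(X))\le J(X)$.*

The result is stated in [13] for $d=d'$, as $H(\phi(X)+Z)\le H(X+Z)$. The general case follows by appending zero coordinates, which does not change $J$.

Lemma 1 handles the activations. The next lemma handles the recurrent matrix.

**Lemma 2.** *For every bounded random vector $X\in\mathbf R^d$ and every matrix $A\in\mathbf R^{d\times d}$,*

$$J(AX)\le J(X)+\sum_{i=1}^d\log_+s_i(A),\qquad J(X)\le\tfrac12\mathbb E|X|^2.\tag{5}$$

**Proof.** Since $J$ is invariant under orthogonal maps, the singular value decomposition reduces the first claim to $A=\mathrm{diag}(s_i)$. Let $D=\mathrm{diag}(\max\{s_i,1\})$. The map $AD^{-1}$ is 1-Lipschitz, so $J(AX)\le J(DX)$. Moreover,

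$$H(DX+Z)=\log\det D+H(X+D^{-1}Z)\le\log\det D+H(X+Z).$$

The inequality holds because $X+Z$ is distributed as $X+D^{-1}Z$ plus an independent Gaussian vector of covariance $\mathrm{Id}-D^{-2}$. This proves the first claim.

For the second, Gaussian vectors maximize entropy for a given second moment. Hence $J(X)\le\frac d2\log(1+\mathbb E|X|^2/d)\le\frac12\mathbb E|X|^2$. □

### 3.2. Information Inequality and Norm Lower Bound

**Theorem 1.** *Let $\mathbf h_{t-L}$ be random with $|\mathbf h_{t-L}|\le R$, and let the last $L\ge1$ inputs $\mathbf x_{t-L+1},\dots,\mathbf x_t$ be deterministic. Then, for every $\eta>0$,*

$$J(\mathbf y_t/\eta)\le\frac n2+\sum_i\log_+\!\big(Q\,s_i(U)^L\big),\qquad Q=\frac{\|V\|_{op}R}{\sqrt n\,\eta}.\tag{6}$$

**Proof.** If $Q=0$, the output is deterministic and the claim is trivial. Otherwise, set $\beta=Q^{-1/L}$.

Fix $\gamma>0$ and $t-L<s\le t$. The map $z\mapsto\gamma\sigma_h(z/\gamma+W\mathbf x_s)$ is deterministic and 1-Lipschitz, and it sends $\gamma U\mathbf h_{s-1}$ to $\gamma\mathbf h_s$. Lemma 1, followed by Lemma 2 for the matrix $U/\beta$, gives

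$$J(\gamma\mathbf h_s)\le J(\gamma U\mathbf h_{s-1})\le J(\gamma\beta\,\mathbf h_{s-1})+\sum_i\log_+\frac{s_i(U)}{\beta}.\tag{7}$$

Lemma 1 also gives $J(\mathbf y_t/\eta)\le J(\gamma_0\mathbf h_t)$ for $\gamma_0=\|V\|_{op}/\eta$. Applying Equation (7) with $\gamma=\gamma_0,\gamma_0\beta,\dots,\gamma_0\beta^{L-1}$, we obtain

$$J(\mathbf y_t/\eta)\le J(\gamma_0\beta^L\mathbf h_{t-L})+\sum_i\log_+\frac{s_i(U)^L}{\beta^L}.$$

Since $\gamma_0\beta^L=\sqrt n/R$, the first term on the right is at most $n/2$ by Lemma 2. □

Each singular value therefore contributes at most $\log_+(Qs_i^L)$ to the memory of the network, whatever the nonlinearity does. A Frobenius constraint makes the singular values compete, which leads to the main result.

**Theorem 2.** *Let $\mathbf x_1,\dots,\mathbf x_t$ be random inputs of norm at most $B_X$, of which the last $L$ are deterministic, where $1\le L<t$. Let $Y\in\mathbf R^n$ be a random target with a density bounded by $\rho^{-n}$. If $\mathbb E|\mathbf y_t-Y|^2\le n\varepsilon^2$ with $0<\varepsilon<\rho/10$, then*

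$$M\ \ge\ \frac{\sqrt n\,\rho}{10B_X}\ \min_{r\in\{1,\dots,n\}}\ r^{L/2}\Big(\frac{\rho}{10\varepsilon}\Big)^{n/r-1}.\tag{8}$$

*If also $\varepsilon\le\rho e^{-L/2}/10$, then $M\ge\frac{\sqrt n\rho}{10B_X}\,n^{L/2}$.*

**Proof.** Set

$$\lambda=\min\Big\{\log\frac{\rho}{10\varepsilon},\ \frac L2\Big\}>0,\qquad \eta=\frac{\rho e^{-\lambda}}{10}\ge\varepsilon.$$

The density bound gives $H(Y)\ge n\log\rho$. The vector $Y-\mathbf y_t-\eta Z$ has second moment at most $2n\eta^2$, so its entropy is at most $\frac n2\log(4\pi e\eta^2)$. By data processing, and because conditioning reduces entropy,

$$J(\mathbf y_t/\eta)\ge I(Y;\mathbf y_t+\eta Z)\ge H(Y)-H(Y-\mathbf y_t-\eta Z)\ge n\lambda+\frac n2.\tag{9}$$

The last step uses $10\ge2e\sqrt\pi$.

Write $b=\|U\|_F$. Assumption 1 gives

$$|\mathbf h_{t-L}|\le R:=B_X\|W\|_F\sum_{j<t-L}b^j.$$

With this $R$, the constant $Q$ in Theorem 1 satisfies

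$$Qb^L\le\frac{B_XM}{\sqrt n\,\eta}=\frac{10B_XM}{\sqrt n\,\rho}\,e^{\lambda}.\tag{10}$$

Equations (6) and (9) imply $\sum_i\log_+(Qs_i(U)^L)\ge n\lambda$. Let $r\ge1$ be the number of positive terms in this sum. The arithmetic–geometric mean inequality gives $\prod_{i\le r}s_i(U)\le(b/\sqrt r)^r$, and hence

$$r\log\big(Qb^Lr^{-L/2}\big)\ge n\lambda.$$

Combining this with Equation (10), we find

$$\log\frac{10B_XM}{\sqrt n\,\rho}\ \ge\ \psi(r):=\frac L2\log r+\Big(\frac nr-1\Big)\lambda.$$

The function $\psi$ decreases up to $2n\lambda/L\le n$ and increases afterwards. If $\lambda<L/2$, then $\lambda=\log(\rho/(10\varepsilon))$, and $\psi(r)\ge\psi(\min\{r,n\})$ yields Equation (8). If $\lambda=L/2$, then $\psi(r)\ge\psi(n)=\frac L2\log n$. This proves the last claim, and it also yields Equation (8), whose term with $r=n$ is $n^{L/2}$. □

**Remark 2.** The minimum in Equation (8) is at least $\min\{2^{L/2},(\rho/(10\varepsilon))^{n-1}\}$. A network must therefore pay exponentially in the memory length or in the dimension. For $1\le p<\infty$, the same proof applies with the Schatten $p$-norm of $U$ in place of $\|U\|_F$ and with $L/p$ in place of $L/2$. It gives no growth for $p=\infty$, so bounds that use powers of the operator norm, as in [6,7], are not subject to this obstruction.

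### 3.3. Sharpness of the Lower Bound

Consider the following *recall problem*. The vector $\xi$ is uniform on $[0,1)^n$. The input is $(\xi,1)$ during the first $T$ steps and $(0,1)$ afterwards, and the target at step $t$ is $Y=\xi$. This describes the process $\dot x=u$ started at zero and driven for one period of unit length. For $\varepsilon<1/10$, Theorem 2 with $\rho=1$ and $B_X=\sqrt{n+1}$ gives

$$M\ge\frac1{14}\min_{1\le r\le n}r^{(t-T)/2}\Big(\frac1{10\varepsilon}\Big)^{n/r-1}.\tag{11}$$

Each $r$ corresponds to a design with $r$ storage neurons, each holding about $n/r$ states in its digits. Digit storage is a classical device [17], and passing a code through identity layers is the construction used in [8]. Here the encoder, storage and decoder must share one recurrent matrix whose squared Frobenius norm is barely larger than $r$.

**Theorem 3.** *Let $1\le r\le n$, $\ell=\lceil n/r\rceil$, $0<\varepsilon\le1$ and $t\ge T+2$. For the recall problem, there are networks with ReLU hidden units such that $\mathbb E|\mathbf y_t-\xi|^2\le n\varepsilon^2$ and*

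$$M\le n^3t^2\,r^{(t-1)/2}\times\begin{cases}(6/\varepsilon)^{\ell+3}&\text{with }\sigma_y=\mathrm{tri},\\ (6/\varepsilon)^{2\ell+2}&\text{with a linear output.}\end{cases}\tag{12}$$

**Proof.** Let $K=\lceil2/\varepsilon\rceil\le3/\varepsilon$, $\kappa=3/(nK^2)<1$ and $\Lambda=(2K)^{\ell-1}$.

*The code.* Define

$$q(v)=\frac1\kappa\sum_{j=1}^{K-1}\big[\sigma(Kv-j+\kappa)-\sigma(Kv-j)\big].$$

Then $q(0)=0$ and $0\le q\le K-1$. Also, $q(v)=\lfloor Kv\rfloor$ for all $v\in[0,1)$ outside a set of measure at most $\kappa$.

Split the coordinates of $\xi$ into $r$ groups of size at most $\ell$. For a group with coordinates $\xi_1,\xi_2,\dots$, put

$$c=\sum_i(2K)^{-i}q(\xi_i)\in[0,\tfrac12),\qquad \alpha_i=2(2K)^{i-1}\le2\Lambda.$$

Suppose that no coordinate lies in the exceptional set. Then $\alpha_ic$ is the sum of an even integer, the number $\lfloor K\xi_i\rfloor/K$, and a remainder in $[0,1/(2K))$. Hence $|\mathrm{tri}(\alpha_ic)-\xi_i|\le1/K$. In all cases the error is at most 1, so

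$$\mathbb E|\mathrm{tri}(\alpha_ic)-\xi_i|^2\le K^{-2}+n\kappa=4K^{-2}\le\varepsilon^2.$$

*Encoder and storage.* Let $\mu=\sqrt t/\kappa$. For each of the $n$ signal inputs $v$ and each $1\le j<K$, use the two hidden units $\sigma(\mu(Kv-j+\kappa))$ and $\sigma(\mu(Kv-j))$. Together they contribute at most $4n(K-1)K^2\mu^2$ to $\|W\|_F^2$.

Give each group one storage unit with self-weight 1. Connect the encoder pairs of its $i$-th coordinate to it with weights $\pm(2K)^{-i}/(T\sqrt t)$. The storage unit increases by $c/T$ at each of the steps $2,\dots,T+1$ and then stays equal to $c$. The storage units contribute at most

$$r+r\,\frac{2(K-1)}{(4K^2-1)t}\le r+\frac rt$$

to $\|U\|_F^2$.

*Decoder.* If $\sigma_y=\mathrm{tri}$, use the output weights $\alpha_i$, so that $\|V\|_F\le2\sqrt n\Lambda$.

For a linear output, note that $\alpha_ic\in[0,\Lambda]$ and that, on this interval,

$$\mathrm{tri}(z)=\sigma(z)+2\sum_{j=1}^{\Lambda-1}(-1)^j\sigma(z-j).$$

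Let $\beta=(4nt\Lambda^3)^{-1/2}$. For each output and each $0\le j<\Lambda$, add the hidden unit $\sigma(\beta(\alpha_ic-j))$, fed by the corresponding storage unit. These $n\Lambda$ units have the required values from step $T+2$ onwards. They add at most $1/t$ to each of $\|U\|_F^2$ and $\|W\|_F^2$. Their output weights have modulus at most $2/\beta$, so $\|V\|_F\le4n\sqrt t\Lambda^2$.

*Norms.* In both cases $\|U\|_F^2\le r(1+2/t)$, and therefore $\sum_{j<t}\|U\|_F^j\le e\,t\,r^{(t-1)/2}$. Also,

$$\|W\|_F\le2\sqrt nK^{3/2}\mu\le n^{3/2}\sqrt t\,K^4.$$

Multiplying the three bounds, and using $4eK^4\le(2K)^4$ and $2K\le6/\varepsilon$, gives Equation (12). □

**Remark 3.** For $T=1$, the factors $r^{(t-1)/2}$ in Equations (11) and (12) coincide. With the triangle-wave output, the exponents of $1/\varepsilon$ differ by less than 5 for all $n$ and $r$. Thus, under Assumption 1, Theorem 2 is sharp up to this additive constant, the numerical constant multiplying $\varepsilon$, and a factor polynomial in $n$ and $t$. For standard RNNs, the leading exponent lies between $n/r$ and $2n/r$, and we do not determine it.

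## 4. RNN Models over the MPC Prediction Horizon

We now return to the process of Equation (2), with the network inputs of Equation (4). The positive constants $c$, $\varepsilon_0$ and $C$ may depend on the process, $\Delta$, $N$, $\mathcal Z$ and the data distribution, and $C$ may also depend on $\varepsilon$. None of them depends on $T$ or on the network.

### 4.1. Prediction over Several Sampling Periods

Once an input has been switched off, its effect on the state must be held in memory.

**Theorem 4.** *Let Assumption 3 hold, and put $L=(N-\nu)T$. There are $c,\varepsilon_0>0$ such that the following hold for all $T\ge1$ and $0<\varepsilon<\varepsilon_0$.*

*(a) Every RNN with mean-square accuracy $\varepsilon$ at step $NT$ satisfies*

$$M\ge c\min_{1\le r\le n}r^{L/2}(\varepsilon_0/\varepsilon)^{n/r-1}.$$

*(b) Every RNN with uniform accuracy $\varepsilon$ at step $NT$ satisfies $M\ge c\,n^{L/2}$.*

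**Proof.** At $\zeta=0$, the derivative of $x(N\Delta;\zeta)$ with respect to $(u_0,\dots,u_{\nu-1})$ is

$$A_d^{N-\nu}[A_d^{\nu-1}B_d,\dots,B_d],$$

which has rank $n$. Choose $n$ scalar entries $\xi$ of these inputs for which the derivative is invertible, and write $\zeta=(\xi,\zeta')$. The last $L$ network inputs depend only on $\zeta'$.

Apply the inverse function theorem to $(\xi,\zeta')\mapsto(x(N\Delta;\zeta),\zeta')$. It gives a box $\mathcal B=\mathcal B_1\times\mathcal B_2\subset\mathcal Z$ around the origin and a constant $d_0>0$ with the following property. For each $\zeta'\in\mathcal B_2$, the map $\xi\mapsto x(N\Delta;\xi,\zeta')$ is injective on $\mathcal B_1$, with Jacobian determinant of modulus at least $d_0$.

(a) By Assumption 2, the mean-square error under the uniform distribution on $\mathcal B$ is at most $n\varepsilon^2/(p_0\,\mathrm{vol}\,\mathcal B)$. By Fubini's theorem, the same bound holds for some fixed $\zeta'\in\mathcal B_2$ with $\xi$ uniform on $\mathcal B_1$. The target $Y=x(N\Delta;\xi,\zeta')$ then has density at most $\rho^{-n}$, where $\rho^n=d_0\,\mathrm{vol}\,\mathcal B_1$. Theorem 2 gives the claim for any $\varepsilon_0\le\rho\sqrt{p_0\,\mathrm{vol}\,\mathcal B}/10$.

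(b) Fix $\zeta'=0$. For some $\rho_1>0$, the map $\xi\mapsto x(N\Delta;\xi,0)$ has a continuous inverse $\chi:[-\rho_1,\rho_1]^n\to\mathcal B_1$. Let $G(y)$ be the final network output for the experiment $(\chi(y),0)$. If $\varepsilon_0\le\rho_1/2$, then $|G(y)-y|\le\rho_1/2$.

For $w\in[-\rho_1/2,\rho_1/2]^n$, the continuous map $y\mapsto w+y-G(y)$ sends $[-\rho_1,\rho_1]^n$ into itself. Brouwer's fixed point theorem gives a point $y$ with $G(y)=w$. Thus every point of the smaller cube is exactly an output of the network.

Let $Y$ be uniform on the smaller cube. Round it to a finite grid in that cube, and feed the network an experiment $(\xi,0)$ whose output is the rounded point. The last $L$ inputs are deterministic, and refining the grid makes $\mathbb E|\mathbf y_{NT}-Y|^2$ arbitrarily small. The last assertion of Theorem 2 gives $M\ge\frac{\sqrt n\rho_1}{10B_X}n^{L/2}$. □

The next result shows that the growth factor $\sqrt n$ per step in part (b) cannot be replaced by a larger one valid for all $N$.

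**Theorem 5.** *Let $n\ge2$, $N\ge1$ and $\varepsilon>0$. For all sufficiently large $T$, some standard RNN has uniform accuracy $\varepsilon$ at every step $1\le t\le NT$ and satisfies $M\le C\sqrt T\,n^{NT/2}$.*

**Proof.** Choose $R$ such that all trajectories lie in $[-R+1,R-1]^n$, and let $\mathcal K=[-R,R]^n$. On $\mathcal K\times\mathcal U$, let $M_F$ bound $|F|$ and let $L_x$ be a Lipschitz constant of $F$ in $x$. Given $\delta\in(0,1]$, the universal approximation theorem [18] provides

$$\tilde F(x,u)=P_0\,\sigma(P_1x+P_2u+a)$$

within $\delta$ of $F$ on this set.

Let $u^{(t)}$ be the manipulated input at step $t$. Use the hidden units

$$\begin{aligned}
o_t&=\sigma(1),\qquad d_t=\sigma\big(\sqrt T(x_0+R\mathbf 1)\big),\\
z_t&=\sigma\big(T^{-1/2}[P_1(p_{t-1}-R\mathbf 1)+P_2u^{(t)}+a]\big),\\
p_t&=\sigma\big(p_{t-1}+x_0+R\mathbf 1-T^{-1/2}d_{t-1}+\Delta T^{-1/2}P_0z_{t-1}\big),
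\end{aligned}\tag{13}$$

and the output $\mathbf y_t=p_t-Ro_t\mathbf 1$. For fixed $\delta$, we have $\|U\|_F^2=n+O(1/T)$, $\|W\|_F=O(\sqrt T)$ and $\|V\|_F=O(1)$. Summing the geometric series in Equation (1) gives the bound on $M$.

For the accuracy, put $q_t=p_t-R\mathbf 1$. Then $q_0=-R\mathbf 1\in\mathcal K$ and $q_1=x_0$. For $t\ge2$,

$$q_t=q_{t-1}+h_c\tilde F(q_{t-2},u^{(t-1)})$$

as long as the right-hand side remains in $\mathcal K$.

Let $E_t=|q_t-x(th_c;\zeta)|$, so that $E_1\le M_Fh_c$. If $t\ge3$ and $u^{(t)}=u^{(t-1)}$, then $|q_{t-2}-x(s;\zeta)|\le E_{t-1}+(2M_F+1)h_c$ for all $s\in[(t-1)h_c,th_c]$. Consequently,

$$E_t\le(1+L_xh_c)E_{t-1}+h_c\delta+L_x(2M_F+1)h_c^2.$$

At the remaining steps $t\ge2$, of which there are at most $N$, we have $E_t\le E_{t-1}+(2M_F+1)h_c$. Therefore

$$E_t\le e^{L_xN\Delta}\big[N\Delta\delta+(2M_F+1)(N+1+L_xN\Delta)h_c\big].$$

Choosing $\delta$ small and then $T$ large makes this less than $\min\{\varepsilon,1\}$. By induction the iterates stay in $\mathcal K$, which completes the proof. □

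**Remark 4.** The exponents in Theorems 4(b) and 5 differ by $\nu$ periods. This gap disappears if $x_0$ is presented only at the first step and replaced by zero afterwards. In the proof of Theorem 4 one then takes $\xi=x_0$ and $L=NT-1$. Assumption 3 is not needed, since the flow has an invertible derivative in $x_0$. In Equation (13) one deletes $x_0$ from $d_t$. For $n\ge2$, small fixed $\varepsilon$ and large $T$, the least $M$ for uniform accuracy then lies between $c\,n^{NT/2}$ and $C\sqrt T\,n^{NT/2}$.

### 4.2. Prediction over One Sampling Period

For $N=1$, which is the setting of [1], the whole experiment is visible at every step. The network needs to remember only the elapsed time. The following lemma limits how long the output of a contractive network can keep moving.

**Lemma 3.** *Let $\sigma_h$ be positively homogeneous, let the output be linear, and let the input be a constant $\mathbf x$. If $b=\|U\|_F<1$, then $\mathbf y_t$ converges to a limit $\mathbf y^*$, and*

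$$|\mathbf y_t-\mathbf y^*|\le b^t\big(|\mathbf y^*|+5\|V\|_{op}|W\mathbf x|\big).\tag{14}$$

A direct contraction estimate would lose a factor $1/(1-b)$, which may be of order $T$.

**Proof.** Put $w=W\mathbf x$. The recursion has a unique fixed point $\mathbf h^*$, and $|\mathbf h_t-\mathbf h^*|\le b^t|\mathbf h^*|$. This proves the claim if $|\mathbf h^*|\le5|w|$.

Otherwise, $|U\mathbf h^*|\ge|\mathbf h^*|-|w|\ge\frac45|\mathbf h^*|$, and in particular $b\ge\frac45$. For every unit vector $v\perp\mathbf h^*$,

$$|Uv|^2\le\|U\|_F^2-\frac{|U\mathbf h^*|^2}{|\mathbf h^*|^2}\le\frac9{25}.$$

Write $\mathbf h_t=\lambda_t\mathbf h^*+v_t$ with $v_t\perp\mathbf h^*$. Then $|1-\lambda_t|\le b^t$, so $\lambda_t\ge0$. Homogeneity gives $\lambda_t\mathbf h^*=\sigma_h(\lambda_tU\mathbf h^*+\lambda_tw)$. Hence

$$|v_{t+1}|\le|\mathbf h_{t+1}-\lambda_t\mathbf h^*|\le|Uv_t|+|1-\lambda_t||w|\le\tfrac35|v_t|+b^t|w|.$$

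Since $v_0=0$ and $b\ge\frac45$, induction gives $|v_t|\le5b^t|w|$. The claim follows from $\mathbf y_t-\mathbf y^*=(\lambda_t-1)\mathbf y^*+Vv_t$. □

**Theorem 6.** *Let $N=1$.*

*(a) For every $\varepsilon>0$ and all sufficiently large $T$, some standard RNN has uniform accuracy $\varepsilon$ at every step $1\le t\le T$ and satisfies $M\le CT$.*

*(b) Suppose that $x(\Delta;\zeta)\ne x(\Delta/2;\zeta)$ for some $\zeta\in\mathcal Z$. There are $c,\varepsilon_0>0$ such that, for all sufficiently large $T$, every RNN with positively homogeneous $\sigma_h$, linear output and mean-square accuracy $\varepsilon_0$ at every step $1\le t\le T$ satisfies $M\ge cT$.*

**Proof.** (a) Let $\mathbf x=(x_0,u_0,1)$. By [18], some function $P_0\,\sigma(a\theta+P_1\mathbf x)$ is within $\varepsilon/2$ of $x(\theta\Delta;\zeta)$ for all $(\theta,\zeta)\in[0,1]\times\mathcal Z$. Use a clock unit $p_t=\sigma(p_{t-1}+1)=t$, the units

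$$z_t=\sigma(a\,p_{t-1}/T+P_1\mathbf x),$$

and the output $\mathbf y_t=P_0z_t$. The error is at most $\varepsilon/2+O(1/T)$. The matrices $V$ and $W$ do not depend on $T$, and $\|U\|_F^2=1+|a|^2/T^2$. Thus $M\le CT$.

(b) By continuity, there are a ball $\mathcal B\subset\mathcal Z$ and a number $a>0$ such that $|x_0|\ge3a$ and $|x(\Delta;\zeta)-x(\Delta/2;\zeta)|\ge4a$ on $\mathcal B$.

Let $\tau=\lfloor T/2\rfloor$, and choose $\varepsilon_0$ with $3n\varepsilon_0^2\le a^2p_0\,\mathrm{vol}\,\mathcal B$. By averaging, some $\zeta\in\mathcal B$ has prediction error at most $a$ at each of the steps $1$, $\tau$ and $T$. For this experiment and large $T$,

$$|\mathbf y_1|\ge a,\qquad|\mathbf y_T-\mathbf y_\tau|\ge a,\qquad|\mathbf y_T|\le a':=a+\max_{\mathcal Z}|x(\Delta;\cdot)|.$$

Put $b=\|U\|_F$ and $P=B_X\|V\|_F\|W\|_F$. The first inequality gives $P\ge a$.

If $b^\tau\ge\frac12$, then $B_XM\ge P\tau/2\ge a\tau/2$, as required.

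If $b^\tau<\frac12$, then Equation (14) at $t=T$ gives $|\mathbf y^*|\le2a'+5P$. Applying it at both $\tau$ and $T$ gives

$$a\le2b^\tau(2a'+10P)\le(4a'/a+20)\,Pb^\tau.$$

Hence $B_XM\ge\tau Pb^\tau\ge a\tau/(4a'/a+20)$. □

### 4.3. Consequences for Generalization Error Bounds

To convert these estimates into sample sizes, we use the familiar observation that networks of width one already realize the norm product (see, e.g., [3]).

**Proposition 1.** *Consider the standard RNNs of a given width with prescribed bounds on $\|U\|_F$, $\|V\|_F$ and $\|W\|_F$. Let $\bar M$ be the value of $M$ at these bounds, let $Y=x(N\Delta;\zeta)$, and let $\hat{\mathbb E}$ denote the average over $m$ independent experiments. For each output coordinate $j$, the empirical Rademacher complexity at step $t=NT$ is at least $\bar M/\sqrt{2m}$. Moreover,*

$$\mathbb E\sup_{U,V,W}\Big(\mathbb E|\mathbf y_t-Y|^2-\hat{\mathbb E}|\mathbf y_t-Y|^2\Big)\ge\frac{\bar M\,\mathbb E|Y_j-\mathbb EY_j|}{\sqrt{2m}}.\tag{15}$$

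**Proof.** Place all the weight on one hidden unit driven by the constant input coordinate. This produces the two constant outputs $\pm\bar Me_j$, where $e_j$ is the $j$-th coordinate vector.

For independent uniform signs $\omega_i$, Khinchine's inequality [19] states that $\mathbb E|\sum_i\omega_ia_i|\ge|a|/\sqrt2$. The Rademacher complexity is therefore at least $\bar M\,\mathbb E|\sum_i\omega_i|/m\ge\bar M/\sqrt{2m}$.

The larger of the generalization gaps of the two constant outputs is

$$2\bar M|\hat{\mathbb E}Y_j-\mathbb EY_j|+\mathbb E|Y|^2-\hat{\mathbb E}|Y|^2.$$

The last two terms cancel in expectation. Symmetrization, Khinchine's inequality and $|a|\ge\sum_i|a_i|/\sqrt m$ give

$$\mathbb E|\hat{\mathbb E}Y_j-\mathbb EY_j|\ge\frac{\mathbb E|Y_j-\mathbb EY_j|}{2\sqrt{2m}},$$

which proves Equation (15). □

The variable $Y_j$ does not depend on $T$. It is also nonconstant, because the flow is a local diffeomorphism in $x_0$. Since $\bar M\ge M$ for every member of the class, Theorems 4 and 6 give the following result.

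**Corollary 1.** *Suppose that a class as in Proposition 1 contains a model satisfying the hypotheses of one of the results listed below. If its Rademacher complexity, or the left-hand side of Equation (15), is at most $\alpha$, then $m$ obeys the corresponding bound, where $L=(N-\nu)T$.*

| Horizon and accuracy | Result | Necessary sample size |
|---|---|---|
| One period, mean square | Theorem 6(b) | $m\ge c\,T^2/\alpha^2$ |
| $N>\nu$ periods, mean square | Theorem 4(a) | $m\ge c\,\alpha^{-2}\min_{1\le r\le n}r^{L}(\varepsilon_0/\varepsilon)^{2n/r-2}$ |
| $N>\nu$ periods, uniform | Theorem 4(b) | $m\ge c\,n^{L}/\alpha^2$ |

**Remark 5.** Corollary 1 applies to any refinement of Equation (1) that remains uniform over the Frobenius-norm class, regardless of the proof technique. It does not say that the process is hard to learn. Indeed, it covers controllable linear processes, whose sampled dynamics are determined by $n+k$ noiseless experiments.

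## 5. Application to a Chemical Process Example

The continuous stirred tank reactor of [1] has $n=2$ states, the concentration and the temperature. Its manipulated inputs are the feed concentration and the heat rate. In deviation variables, it has the form

$$\dot x=-\theta x+v\,\varrho(x)+Gu.\tag{16}$$

Here $\theta$ is the dilution rate, $\varrho$ is the deviation of the reaction rate, $v$ is a constant vector, and $G$ is diagonal and invertible.

The Jacobian at the steady state is $A=-\theta\,\mathrm{Id}+v\nabla\varrho(0)^{\mathsf T}$. Its eigenvalues $-\theta$ and $-\theta+\nabla\varrho(0)^{\mathsf T}v$ are real, so $\int_0^\Delta e^{As}ds$ has positive eigenvalues. Thus $B_d$ is invertible, and Assumption 3 holds with $\nu=1$ for every $\Delta>0$ and $N\ge2$. The proof of Theorem 4 uses only a neighborhood of the steady state, where the model is smooth, so the theorem applies.

The values $\Delta=10^{-2}$ h and $h_c=10^{-4}$ h used in [1] give $T=100$. For one period, the growth of $M$ with $T$ is linear. For a single network covering two periods with small uniform error, Theorem 4(b) gives $M\ge c\,2^{50}$. For standard RNNs, Corollary 1 then gives $m\ge c\,2^{100}/\alpha^2$. The constants are those of Section 4, which do not depend on the integration step or the width, and we have not evaluated them numerically. If only mean-square accuracy is required, Theorem 4(a) gives $M\ge c\min\{\varepsilon_0/\varepsilon,\,2^{50}\}$.

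## 6. Conclusions

In this work, we bounded the information retained by an RNN with 1-Lipschitz activations in terms of the singular values of its recurrent matrix. This gave a nearly sharp trade-off among memory length, dimension and mean-square accuracy for the constant $M$ in the generalization bound of [1].

For standard RNNs that track a moving process over one sampling period, the least $M$ has order $T$. For a process with controllable sampled linearization, uniform accuracy costs a factor $\sqrt n$ in $M$ for every step beyond the first $\nu$ periods. The one-period architecture of [1] therefore keeps a Frobenius-norm guarantee polynomial in $T$, while for $n\ge2$ no such guarantee is available for classes containing uniformly accurate models beyond $\nu$ periods.

Two questions remain open: the factor of two in Remark 3, and the gap of $\nu$ periods in Remark 4 when the initial state is held at the input.
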